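# The Price of Selective Averaging in Multi-Kernel Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hong and Chae proposed eM-KOFL, an online federated method that trains $P$ kernel models at each of $K$ nodes but averages only one of them per round. They claimed the centralized regret $\mathcal O(K\sqrt{T\log P})$ over $T$ rounds. We determine what this design can achieve. Consider any method that runs local gradient descent with common predetermined step sizes, averages $J$ kernels per round over all nodes, predicts with recent averages, and selects kernels from past local losses and gradients. For convex, Lipschitz, $H$-smooth losses that are bounded along the iterates, its worst-case expected regret is $\Omega(K\Lambda)$, where
$$\Lambda=\min\{\sqrt{\tau T},\,(H\tau^2T)^{1/3}\},\qquad \tau=P/J\le T,\quad 1\le H\le\infty .$$
This bound uses $K\ge5$ heterogeneous nodes and linearly independent random-feature frequencies. It is tight whenever it exceeds the centralized rate: a new selection rule, which penalizes the dispersion of the local models, attains $\mathcal O(K\sqrt{T\log P}+K\Lambda)$. A version of the rule with the message format of eM-KOFL loses at most a factor $(\log P)^{1/3}$. Finally, for $2\le P\le T$, the worst-case regret of optimally tuned eM-KOFL is $\Theta(K\sqrt{PT})$. The lower bound already holds on a least-squares example, which disproves the claimed guarantee.

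**Index Terms**—Federated learning, online learning, multiple kernels, federated averaging, regret lower bounds.

## 1 INTRODUCTION

In federated learning, nodes train a common model by alternating local updates with averaging at a server [2]. When the data arrive as streams and a suitable kernel is unknown, it is natural to combine this procedure with online multi-kernel learning [3]. Hong and Chae [1] formalized the combination as kernel-based online federated learning (KOFL). Their vanilla method, vM-KOFL, averages all $P$ kernel models in every round and has regret $\mathcal O(K\sqrt{T\log P})$.

Their main proposal, eM-KOFL, averages one randomly selected kernel and leaves the others to local training. Theorem 2 of [1] asserts that the regret remains logarithmic in $P$, and later work uses this bound as a benchmark [4]. However, a kernel that is rarely averaged fits each node separately. Its local losses may then say little about how well it can fit all nodes with one model. This raises the following question: *how large a dictionary can be supported when only a few kernels are averaged per round, if they are selected in the best possible way?*

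We answer it for the class of *selective averaging* methods defined in Section 2.2. Throughout, losses are convex, Lipschitz and bounded along the iterates, and $P\le JT$. Our contributions are as follows.

- **A lower bound for every selection rule.** With $K\ge5$ nodes and linearly independent frequencies, every method in the class has worst-case regret $\Omega(K\Lambda)$ (Theorem 1). This holds even if the server sees every local model, loss and gradient for free. Without smoothness, the regret of vM-KOFL therefore requires averaging $\Omega(P/\log P)$ kernels per round.
- **A matching method.** The proposed dM-KOFL adds the dispersion of the local models to their reported losses. If the server can monitor this dispersion, the regret is $\mathcal O(K\sqrt{T\log P}+K\Lambda)$. If it sees only the uploaded models and the losses, at most a factor $(\log P)^{1/3}$ is lost (Theorem 2). For $H=\mathcal O(1)$ and $P\le T^{1/4}$, this gives the bound claimed in [1] with the communication of eM-KOFL.
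- **The true regret of the existing methods.** Suitably tuned eM-KOFL has regret $\mathcal O(K\sqrt{PT})$. One least-squares example shows that this cannot be improved by tuning. On the same example, the variant pM-KOFL of [1] has linear regret (Theorem 3).

The closest lower bounds concern federated averaging of a single model [6]–[9]. In particular, Glasgow, Yuan and Ma [8] obtain an error of order $H^{1/3}n^{-2/3}$ after $n$ equally spaced averagings. We borrow from this line of work the idea that unequal local curvatures bias the average. Our server chooses the averaging times adaptively and may concentrate them on promising kernels. We therefore bound the progress of a single averaging, however many local steps precede it. We then hide the best kernel, as in bandit lower bounds [10]. Our upper bounds use the virtual average of [11].

Two later multi-kernel methods use importance-weighted gradients and lie outside our class. POF-MKL [5] has regret $\mathcal O(K\sqrt{PT/J})$ up to logarithms, and FOMD-OMS [4] has regret $\tilde{\mathcal O}(K\sqrt T+\sqrt{KPT})$. The latter shows that Theorem 1 cannot extend to all protocols. For smooth losses with $P\gg K$ and $T\gg K^3P$, the bound of dM-KOFL with $J=1$ improves on both, ignoring logarithms. FOMD-OMS, on the other hand, needs less local computation and does not report $P$ losses.

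Section 2 defines the problem, and Section 3 reviews the methods of [1]. Section 4 presents dM-KOFL. Section 5 states and proves the theorems, and Section 6 concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The indices $k,t,i$ refer to nodes, times and kernels. Angle brackets denote an average over nodes, $\langle a_k\rangle=\frac1K\sum_ka_k$. The symbol $c$ denotes a positive absolute constant.

## 2 PRELIMINARIES

### 2.1 KOFL framework

Kernel $i$ is represented by frequencies $\mathbf v_{i,1},\dots,\mathbf v_{i,d}\in\mathbb R^N$ and the random-feature map [12]
$$\mathbf z_i(\mathbf x)=d^{-1/2}[\sin\mathbf v_{i,1}^{\mathsf T}\mathbf x,\dots,\sin\mathbf v_{i,d}^{\mathsf T}\mathbf x,\cos\mathbf v_{i,1}^{\mathsf T}\mathbf x,\dots,\cos\mathbf v_{i,d}^{\mathsf T}\mathbf x]^{\mathsf T}.$$
This is a unit vector in $\mathbb R^M$, where $M=2d$. We call the dictionary *independent* if its $Pd$ frequencies are linearly independent. For Gaussian kernels, this holds almost surely when $N\ge Pd$.

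At time $t$, node $k$ receives a sample $(\mathbf x_{k,t},y_{k,t})\in\mathbb R^N\times\mathbb R$. The data are fixed before the run and may depend on the dictionary. For a loss $\mathcal L$, put
$$f_{k,t,i}(\mathbf w)=\mathcal L(\mathbf w^{\mathsf T}\mathbf z_i(\mathbf x_{k,t}),y_{k,t}),\qquad F_{t,i}=\langle f_{k,t,i}\rangle .$$
All nodes predict with a common function $\hat f_t$. We normalize the comparator norm to one and define
$$\mathrm{regret}_T=\sum_{t,k}\mathcal L(\hat f_t(\mathbf x_{k,t}),y_{k,t})-\min_{i\in[P]}\min_{\|\mathbf w\|\le1}\sum_{t,k}f_{k,t,i}(\mathbf w).$$

### 2.2 Selective averaging

A *selective averaging method with budget* $J\in[P]$ fixes step sizes $\eta_1,\dots,\eta_T\in[0,1/4]$ in advance. Node $k$ keeps a model $\mathbf g_{k,t,i}$ for each kernel, with $\mathbf g_{k,1,i}=\mathbf 0$. Let $\bar{\mathbf g}_{t,i}=\langle\mathbf g_{k,t,i}\rangle$. Round $t$ has three steps.

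**Global model update:** The server selects a nonempty set $S_t$ of at most $J$ kernels and averages them:
$$\mathbf w_{k,t,i}=\begin{cases}\bar{\mathbf g}_{t,i},&i\in S_t,\\ \mathbf g_{k,t,i},&i\notin S_t.\end{cases}$$

**Prediction:** The server chooses $\hat f_t$ as a convex combination of the recent averages $\bar{\mathbf g}_{s,i}^{\mathsf T}\mathbf z_i(\cdot)$, where $s\in\{t-1,t\}$ and $i\in S_s$. Here $S_0=\emptyset$.

**Local model update:** Every node updates every kernel by
$$\mathbf g_{k,t+1,i}=\mathbf w_{k,t,i}-\eta_t\nabla f_{k,t,i}(\mathbf w_{k,t,i}).$$

The server's choices may be arbitrary randomized functions of all past values $f_{k,s,i}(\mathbf w_{k,s,i})$ and $\nabla f_{k,s,i}(\mathbf w_{k,s,i})$, $s<t$. These determine all the local models.

We define the *reported loss* and the *dispersion* of kernel $i$ by
$$\ell_{t,i}=\langle f_{k,t,i}(\mathbf w_{k,t,i})\rangle,\qquad V_{t,i}=\langle\|\mathbf g_{k,t,i}-\bar{\mathbf g}_{t,i}\|^2\rangle ,$$
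with $\ell_{0,i}=0$.

## 3 EXISTING METHODS

The three multi-kernel methods of [1] belong to this class and use a constant step size $\eta$. The vanilla vM-KOFL has $J=P$. The other two have $J=1$: they draw an index $p_t$, set $S_t=\{p_t\}$, and predict with $\bar{\mathbf g}_{t,p_t}$.

- **eM-KOFL** draws $p_t$ from $q_{t,i}\propto\exp(-\beta\sum_{s\le t-2}\ell_{s,i})$.
- **pM-KOFL** picks a node $k$ uniformly and draws $p_t$ with probabilities proportional to $\exp(-\beta\sum_{s\le t-2}f_{k,s,i}(\mathbf w_{k,s,i}))$.

In the notation of [1], $\eta=\eta_\ell$ and $\beta=K\eta_g$.

**Remark 1.** The analysis of eM-KOFL fails at step (b) of [1, eq. (52)]. Convexity bounds the loss of an averaged model on the sample of node $k$ by the mean loss of *all* local models on that sample. The step instead evaluates each local model on its *own* node's sample. With heterogeneous data, this can be much smaller.

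## 4 PROPOSED METHOD

Local models lower their reported loss by moving apart. To first order, the total gain between two averagings is the final dispersion divided by $2\eta$ (Lemma 3). The server can compute this quantity from the uploaded models and add it back. For $\nu\in\{0,1\}$, define the score
$$Z_{t,i}=\sum_{s\le t-2}\ell_{s,i}+\frac1{2\eta}\sum_{s\le t-1:\ i\in S_s}V_{s,i}+\frac{1-\nu}{2\eta}V_{t,i}.\tag{1}$$

**Algorithm 1** Dispersion-corrected method (dM-KOFL)

1. **Input:** A constant step size $\eta$, a learning rate $\beta$, and a partition of $[P]$ into $\lceil P/J\rceil$ blocks of size at most $J$.
2. **At odd $t$:** Draw $p_t$ from $q_{t,i}\propto e^{-\beta Z_{t,i}}$ and set $S_t=\{p_t\}$. Predict with $\bar{\mathbf g}_{t,p_t}$ at times $t$ and $t+1$.
3. **At even $t$:** Let $S_t$ be the next block in cyclic order.
4. **At every $t$:** Perform the local model update.

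The *plain* version has $\nu=1$. Its score uses only messages uploaded by the end of round $t-2$, so $p_t$ can be announced one round ahead, as in [1]. Per round, each node sends at most $JM+P$ numbers and receives at most $JM+1$. For $J=1$, these are the overheads of eM-KOFL.

The *monitored* version has $\nu=0$. It also reads the current dispersions, which Section 2.2 permits. Its purpose is to identify the optimal rate in the class.

**TABLE 1.** Worst-case expected regret divided by $K$, for $J=1$ and $2\le P\le T$, under the conditions of Theorems 1–3.

| Method | Lipschitz ($H=\infty$) | Smooth ($H=1$) |
|---|---|---|
| pM-KOFL | $\Omega(T)$ | $\Omega(T)$ |
| eM-KOFL, best tuning | $\Theta(\sqrt{PT})$ | $\Theta(\sqrt{PT})$ |
| dM-KOFL, plain | $\mathcal O(\sqrt{PT}+(P^2T\log P)^{1/3})$ | $\mathcal O(\sqrt{T\log P}+(P^2T\log P)^{1/3})$ |
| dM-KOFL, monitored | $\mathcal O(\sqrt{PT})$ | $\mathcal O(\sqrt{T\log P}+(P^2T)^{1/3})$ |
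| Any selective averaging | $\Omega(\sqrt{PT})$ | $\Omega((P^2T)^{1/3})$ |

## 5 REGRET ANALYSIS

We use two assumptions.

**Assumption 1.** The function $\mathcal L(\cdot,y)$ is convex and 1-Lipschitz, and its derivative is $H$-Lipschitz for some $H\in[1,\infty]$. The value $H=\infty$ imposes no smoothness, and gradients then mean subgradients.

**Assumption 2.** For the step sizes in use and every choice of the sets $S_t$, all local losses $f_{k,t,i}(\mathbf w_{k,t,i})$ lie in $[0,1]$.

Assumption 2 is how we read the boundedness assumption of [1], since a convex function bounded on all of $\mathbb R^M$ is constant. Recall that
$$\tau=P/J,\qquad\Lambda=\min\{\sqrt{\tau T},(H\tau^2T)^{1/3}\}.$$
When $\tau\le T$, we have $\tau\le(\tau^2T)^{1/3}\le\Lambda$.

**Theorem 1.** Let $K\ge5$, $T\ge8$ and $\tau\le T$, and let the dictionary be independent. For every $H\in[1,\infty]$ and every selective averaging method with budget $J$, there are a loss and a data sequence satisfying Assumptions 1 and 2 such that
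$$\mathbb E[\mathrm{regret}_T]\ge cK\Lambda .$$

*Proof:* See Section 5.1. □

**Theorem 2.** Let $P\ge2$ and $\tau\le T$, and put
$$R=\max\{\sqrt T,\ \Lambda,\ \nu(\tau^2T\log P)^{1/3}\}.$$
Under Assumptions 1 and 2, for any dictionary and any $K$, dM-KOFL with $\eta=1/(4R)$ and $\beta$ as in (9) satisfies
$$\mathbb E[\mathrm{regret}_T]\le K\big(8R+6\sqrt{T\log P}\big).$$

*Proof:* See Section 5.2. □

**Theorem 3.** Let $2\le P\le T$.

(a) Under Assumptions 1 and 2, eM-KOFL with $\eta=1/(4\sqrt{PT})$ and $\beta=\sqrt{(\log P)/T}$ has expected regret at most $4K\sqrt{PT}$.

(b) Let $K$ be a multiple of 4, and let the dictionary be independent. There is a time-invariant least-squares instance, satisfying Assumptions 1 and 2 with $H=1$, on which the following hold for all $\eta\in(0,1/4]$ and $\beta\ge0$:
$$\text{eM-KOFL:}\quad\mathbb E[\mathrm{regret}_T]\ge cK\min\{T,\ \eta^{-1}+\eta PT\}\ge cK\sqrt{PT},$$
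$$\text{pM-KOFL:}\quad\mathbb E[\mathrm{regret}_T]\ge cKT .$$

*Proof:* See Section 5.3. □

**Remark 2.** Under the conditions of Theorems 1 and 2, selective averaging can guarantee regret $\mathcal O(K\sqrt{T\log P})$ if and only if $\Lambda=\mathcal O(\sqrt{T\log P})$. For $H=\infty$, this means $P/J=\mathcal O(\log P)$. For $H=1$, it means $P/J=\mathcal O(T^{1/4}\log^{3/4}P)$.

**Remark 3.** Take $\eta=1/\sqrt T$, as prescribed in [1], and $\beta=\sqrt{(\log P)/T}$. Theorem 2 of [1], applied with failure probability $1/T$, would give expected regret $\mathcal O(K\sqrt{T\log(PT)})$. Theorem 3(b) gives $\Omega(K\min\{T,P\sqrt T\})$. Every kernel in our instance has an unconstrained minimizer of norm at most $1/4$, so the comparator assumption of [1] also holds. That theorem is therefore false. Its consequence that the regret is $\mathcal O(\sqrt T)$ for *fixed* $P$ and $K$ remains true in expectation, by Theorem 3(a).

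### 5.1 Proof of Theorem 1

Large step sizes make the models oscillate, which already causes regret. For small step sizes, we make every kernel advance only slightly per averaging. All kernels but one eventually meet a wall, which cannot be seen until it is reached.

Let $\mathbf e_1$ and $\mathbf e_2$ be the normalized indicator vectors of the sine and cosine coordinates. We write $(u,v)$ for $u\mathbf e_1+v\mathbf e_2$.

**Lemma 1.** For an independent dictionary and any unit vectors $\mathbf u_1,\dots,\mathbf u_P$ in the span of $\mathbf e_1,\mathbf e_2$, some input $\mathbf x$ satisfies $\mathbf z_i(\mathbf x)=\mathbf u_i$ for all $i$.

*Proof:* Write $\mathbf u_i=(\sin\omega_i,\cos\omega_i)$ and solve the linear system $\mathbf v_{i,l}^{\mathsf T}\mathbf x=\omega_i$ for $i\in[P]$, $l\in[d]$. □

We may thus specify a sample by its features and its label. Set
$$r=\frac\tau T,\qquad h=\min\{H,r^{-1/2}\},\qquad\alpha=\frac{(r/h)^{1/3}}{10},\qquad\Delta=h\alpha^2 .$$
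Then
$$1\le h\le H,\qquad h\alpha\le\frac1{10},\qquad h\alpha^3=\frac r{1000},\qquad\Delta=\frac{\Lambda}{100T}.\tag{2}$$
The loss is the smoothed hinge $\mathcal L(u,y)=\phi(y-u)$, where $\phi(0)=0$ and $\phi'(\rho)=\min\{1,h\rho_+\}$. It satisfies Assumption 1. We call the label minus the prediction the *residual*.

An *idle* sample has feature $\mathbf e_1$ for every kernel and label $-2$. Every model below has first coordinate in $[-2,2]$, so idle samples give zero loss and zero gradient.

**Case 1: More than $T/2$ rounds have $\eta_t>\Delta$.** Among them, choose rounds $t_1<\dots<t_m$ of equal parity, with $m\ge T/4$. All other rounds are idle.

We give all nodes and kernels the same features, so averaging has no effect. Every model then equals $u_t\mathbf e_1$ for a deterministic sequence $u_t$. In a chosen round, use the label $1/h$ and the feature $-\mathrm{sgn}(u_t)\mathbf e_1$, with $\mathrm{sgn}(0)=1$. The residual is $1/h+|u_t|$, so
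$$u_{t+1}=u_t-\eta_t\,\mathrm{sgn}(u_t).$$
Hence $|u_t|\le1/4$, and the loss is $1/(2h)+|u_t|\le1$.

No two chosen rounds are consecutive. In a chosen round, every permitted predictor therefore uses the model $u_t\mathbf e_1$. It loses $|u_t|$ more per node than $\mathbf w=\mathbf 0$. Since $|u_{t_l}|+|u_{t_{l+1}}|\ge\eta_{t_l}>\Delta$, the regret is at least $K(m-1)\Delta/2\ge KT\Delta/16$. By (2), this settles Case 1.

**Case 2: At least $T/2$ rounds have $\eta_t\le\Delta$.** Call these rounds *active*, and make the others idle. Put
$$\gamma=h\alpha/2\le1/20,\qquad\theta=(1-\gamma)\alpha .$$
Form five groups $A_+,A_-,B_+,B_-,W$ of $n_0=\lfloor K/5\rfloor$ nodes each. The remaining nodes are always idle. For $j\in\{0,1,\dots,P\}$, instance $\mathcal I_j$ presents the following samples in every active round.

| Group | Feature for kernel $i$ | Label |
|---|---|---|
| $A_\pm$ | $(\alpha,\pm\sqrt{1-\alpha^2})$ | $1/h$ |
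| $B_\pm$ | $(-\theta,\pm\sqrt{1-\theta^2})$ | $1/h+\theta$ |
| $W$ | $-\mathbf e_1$ if $i\ne j$, and $\mathbf e_2$ if $i=j$ | $-1/8$ |

Group $W$ is the wall. It penalizes a model $(u,0)$ exactly when $i\ne j$ and $u>1/8$.

**Lemma 2.** Fix an instance and a kernel. Suppose that all nodes hold $(u,0)$ with $|u|\le1$, perform any number of local rounds, and are then averaged. All losses along the way lie in $[0,1]$. The new average is $(u',0)$, where
$$|u'|\le1,\qquad u'_+\le u_++h\alpha^3 .$$

*Proof:* In an active round, a node moves along its unit feature vector, and its residual changes by the map
$$\psi_t(\rho)=\rho-\eta_t\phi'(\rho).$$
Since $\eta_th\le(h\alpha)^2<1$, this map is increasing and preserves positivity. Moreover, $\psi_t(\rho)/\rho=1-\eta_t\min\{1/\rho,h\}$ is nondecreasing for $\rho>0$.

The groups $A_\pm$ and $B_\pm$ start from the positive residuals
$$a=1/h-\alpha u,\qquad b=1/h+\theta(1+u),$$
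both at most $1/h+1/5$. The residual of $W$ is at most $7/8$. Residuals never increase, so all losses lie in $[0,1]$.

Let $D_A,D_B,D_W$ be the distances traveled by the respective nodes. Then $D_A,D_B\le6/5$ and $D_W\le(u-1/8)_+$, with $D_W=0$ for kernel $j$. The second coordinates of the $\pm$ groups cancel. With $\lambda=2n_0/K\le2/5$, we get
$$u'=u+\lambda D-\tfrac\lambda2D_W,\qquad D=\alpha D_A-\theta D_B,\qquad|\lambda D|<\tfrac1{20}.\tag{3}$$
Writing $a_t,b_t$ for the residuals in active round $t$, we have
$$D=\alpha\sum_t\eta_t\big[\phi'(a_t)-(1-\gamma)\phi'(b_t)\big].\tag{4}$$

*Lower bound on $u'$.* If $u\le-1/2$, then $a\ge b$, and so $a_t\ge b_t$ throughout. Thus $D\ge0$, $D_W=0$ and $u'\ge u$. If $u>-1/2$, then (3) gives $u'\ge\min\{u,1/8\}-1/20\ge-1$.

*Upper bounds on $u'$.* If $u<-1/5$, then (3) gives $u'<0$, and we are done. Let $u\ge-1/5$. Since $(1-\gamma)^2\ge9/10$,
$$(1-\gamma)b-a=\alpha\big[u-\tfrac12+(1-\gamma)^2(1+u)\big]\ge0 .$$
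The inequality $a_t\le(1-\gamma)b_t$ persists, because
$$\psi_t(a_t)\le\psi_t((1-\gamma)b_t)\le(1-\gamma)\psi_t(b_t).$$

When $b_t\le1/h$, the bracket in (4) therefore equals $h[a_t-(1-\gamma)b_t]\le0$. When $b_t>1/h$, the bracket is at most $\gamma$, and $b_t$ decreases by exactly $\eta_t$. The step sizes of the latter rounds thus sum to at most $\theta(1+u)+\Delta\le3\alpha$. It follows that
$$u'-u\le\lambda D\le\tfrac25\cdot3\alpha^2\gamma\le h\alpha^3 .$$

It remains to show $u'\le1$. For $u<1/2$, this follows from (3). For $u\ge1/2$, we have $\phi'(a_t)\le ha\le1-\gamma$. Every bracket in (4) is then nonpositive, so $u'\le u$. □

By induction, Lemma 2 applies to every averaging, and Assumption 2 holds.

*The best kernel stays hidden.* Let $n=\lfloor1/(8h\alpha^3)\rfloor$. The first $n$ averages of any kernel have $u\le1/8$. As long as a kernel has been averaged at most $n$ times, its $W$-nodes therefore report zero loss and zero gradient, in every instance.

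Run the method on $\mathcal I_0$, and let $\mathcal E_j$ be the event that kernel $j$ is averaged at most $n$ times. There are at most $JT$ averagings in total, and (2) gives $n+1>125JT/P$. At most $P/125$ kernels are thus averaged more than $n$ times. Hence $\mathbb P(\mathcal E_j)\ge1/2$ for some $j\in[P]$.

Fix this $j$, and run the method on $\mathcal I_j$ with the same random seed. The features of the two instances differ only for kernel $j$ at the $W$-nodes. On $\mathcal E_j$, induction on $t$ shows that the server makes the same observations and the same choices in both runs. So on $\mathcal E_j$, every average of kernel $j$ in $\mathcal I_j$ has $u\le1/8$.

*Regret on $\mathcal I_j$.* A predictor is a convex combination of models of the form $(u,0)$. Let $X$ be the weighted sum of their values $u$ over the kernels $i\ne j$, and let $Y$ be the corresponding sum for kernel $j$. The total loss in an active round is
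$$n_0\big[2\Phi(X+Y)+\phi(X-\tfrac18)\big],\qquad\Phi(u)=\phi(\tfrac1h-\alpha u)+\phi(\tfrac1h+\theta(1+u)).$$
The function $\Phi$ is convex, and for $u\in[0,1]$,
$$\Phi'(u)=\theta-\alpha(1-h\alpha u)=\Delta(u-\tfrac12).$$
The comparator $(1/2,0)$ in kernel $j$ therefore has loss $2n_0\min\Phi$. The regret against it is nonnegative in every round.

On $\mathcal E_j$ we have $Y\le1/8$, so one of the following holds:

- $X+Y\le3/8$, and then $2\Phi(X+Y)-2\Phi(1/2)\ge\Delta/64$;
- $X>1/4$, and then $\phi(X-1/8)\ge1/128\ge\Delta/64$.

Consequently,
$$\mathbb E[\mathrm{regret}_T]\ge\frac12\cdot\frac T2\cdot\frac{n_0\Delta}{64}.$$
Since $n_0\ge K/9$, Theorem 1 follows from (2).

### 5.2 Proof of Theorem 2

Let the step size be a constant $\eta$. Let $U_{t,i}$ be the dispersion after the global update, so that $U_{t,i}=0$ for $i\in S_t$ and $U_{t,i}=V_{t,i}$ otherwise. Define the *corrected loss*
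$$m_{t,i}=\ell_{t,i}+\frac{V_{t+1,i}-U_{t,i}}{2\eta}.$$
Since $V_{1,i}=0$, telescoping gives
$$\sum_{s<t}m_{s,i}=\sum_{s<t}\ell_{s,i}+\frac1{2\eta}\Big(V_{t,i}+\sum_{s<t:\ i\in S_s}V_{s,i}\Big).\tag{5}$$
Gradients have norm at most one, and the mean minimizes the mean squared distance. Hence
$$V_{t,i}\le\eta^2(t-s)^2\quad\text{whenever }s<t\text{ and either }i\in S_s\text{ or }s=1.\tag{6}$$

**Lemma 3.** For any sets $S_t$, any kernel $i$ and any $\|\mathbf w\|\le1$:

(i) $-\sqrt{U_{t,i}}\le m_{t,i}\le1+\sqrt{U_{t,i}}+\eta/2$;

(ii) $F_{t,i}(\bar{\mathbf g}_{t,i})\le m_{t,i}+\min\{2\sqrt{U_{t,i}},\,HU_{t,i}/2\}$, where the second term of the minimum is omitted if $H=\infty$;

(iii) $\sum_t\ell_{t,i}\le\sum_tm_{t,i}\le\sum_tF_{t,i}(\mathbf w)+\frac1{2\eta}+\frac{\eta T}2$.

*Proof:* Drop the index $i$. Write $\mathbf w_k=\mathbf w_{k,t}$, $\nabla_k=\nabla f_{k,t}(\mathbf w_k)$, $\bar\nabla=\langle\nabla_k\rangle$ and $\sigma^2=\langle\|\nabla_k-\bar\nabla\|^2\rangle$. Then
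$$\langle\mathbf w_k\rangle=\bar{\mathbf g}_t,\qquad\bar{\mathbf g}_{t+1}=\bar{\mathbf g}_t-\eta\bar\nabla,\qquad\|\bar\nabla\|^2+\sigma^2\le1 .$$
Expanding the square gives $V_{t+1}=U_t+2\eta\langle\nabla_k^{\mathsf T}(\bar{\mathbf g}_t-\mathbf w_k)\rangle+\eta^2\sigma^2$. Therefore
$$m_t=\big\langle f_{k,t}(\mathbf w_k)+\nabla_k^{\mathsf T}(\bar{\mathbf g}_t-\mathbf w_k)\big\rangle+\frac{\eta\sigma^2}2.\tag{7}$$
Part (i) follows from (7) and $\langle\|\bar{\mathbf g}_t-\mathbf w_k\|\rangle\le\sqrt{U_t}$.

The expression inside the average in (7) is the linearization of $f_{k,t}$ at $\mathbf w_k$, evaluated at $\bar{\mathbf g}_t$. Its error is at most $2\|\bar{\mathbf g}_t-\mathbf w_k\|$ and at most $\frac H2\|\bar{\mathbf g}_t-\mathbf w_k\|^2$. This proves (ii).

By (7) and convexity,
$$m_t\le F_t(\mathbf w)+\bar\nabla^{\mathsf T}(\bar{\mathbf g}_t-\mathbf w)+\frac{\eta\sigma^2}2\le F_t(\mathbf w)+\frac{\|\bar{\mathbf g}_t-\mathbf w\|^2-\|\bar{\mathbf g}_{t+1}-\mathbf w\|^2}{2\eta}+\frac\eta2 .$$
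Summing over $t$ gives the second inequality of (iii). The first follows from (5). □

The next lemma is a routine perturbation of the exponential weights bound. The *range* of a vector is its largest entry minus its smallest.

**Lemma 4.** Let $\mathbf m_t,\mathbf o_t\in\mathbb R^P$ have ranges at most $\Gamma$ and $E$, respectively. If $q_{t,i}\propto\exp(-\beta\sum_{s<t}m_{s,i}+\beta o_{t,i})$, then
$$\sum_t\mathbf q_t^{\mathsf T}\mathbf m_t-\min_i\sum_tm_{t,i}\le\frac{\log P}\beta+\beta T\Big(\frac{\Gamma^2}8+\frac{\Gamma E}4\Big).$$

*Proof:* For $\mathbf o_t=\mathbf 0$, the bound $(\log P)/\beta+\beta T\Gamma^2/8$ holds for every sequence of losses [13, Theorem 2.2]. Now replace $\mathbf o_t$ by $\xi\mathbf o_t$, with $\xi\in[0,1]$. The derivative of $\mathbf q_t^{\mathsf T}\mathbf m_t$ in $\xi$ is $\beta$ times the covariance of $\mathbf m_t$ and $\mathbf o_t$ under $\mathbf q_t$. This covariance is at most $\Gamma E/4$. Integrating over $\xi$ proves the claim. □

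We now analyze dM-KOFL. Every kernel is averaged at least once in any $2\lceil\tau\rceil\le4\tau$ consecutive rounds. By (6),
$$U_{t,i}\le V_{t,i}\le\delta^2,\qquad\delta:=4\tau\eta=\tau/R\le1.\tag{8}$$
By Lemma 3(i), we may take $\Gamma=4$.

For odd $t$, define $\mathbf q_{t+1}=\mathbf q_t$. Comparing (1) with (5), these distributions have the form required in Lemma 4, with
$$o_{t,i}=\ell_{t-1,i}+\frac{\nu V_{t,i}}{2\eta},\qquad o_{t+1,i}=o_{t,i}+m_{t,i}\qquad(t\text{ odd}).$$
Thus we may take $E=5+\nu\delta^2/(2\eta)$. Choose
$$\beta=\sqrt{\frac{\log P}{GT}},\qquad G=7+\frac{\nu\delta^2}{2\eta}.\tag{9}$$
The bound in Lemma 4 becomes
$$2\sqrt{GT\log P}\le2\sqrt{7T\log P}+\nu\Big(\frac1{2\eta}+\delta^2T\log P\Big)\le6\sqrt{T\log P}+3R.\tag{10}$$

For odd $t$, the models $\bar{\mathbf g}_{t,i}$ are determined by the draws preceding $p_t$, and the data are fixed. The expected loss per node in rounds $t$ and $t+1$ is therefore
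$$\mathbb E\sum_iq_{t,i}\big[F_{t,i}(\bar{\mathbf g}_{t,i})+F_{t+1,i}(\bar{\mathbf g}_{t,i})\big],$$
with the second term absent if $t=T$. In every realization, $F_{t+1,i}(\bar{\mathbf g}_{t,i})\le F_{t+1,i}(\bar{\mathbf g}_{t+1,i})+\eta$. Applying Lemma 3(ii) with (8), then Lemma 4 with (10), and then Lemma 3(iii), we obtain
$$\frac{\mathbb E[\mathrm{regret}_T]}K\le\frac1{2\eta}+\eta T+T\min\Big\{2\delta,\frac{H\delta^2}2\Big\}+6\sqrt{T\log P}+3R .$$
The first term equals $2R$, and the second is at most $R/4$. Since $\delta\le\tau/\Lambda$, the third is at most $2\Lambda$ if $\Lambda=\sqrt{\tau T}$, and at most $\Lambda/2$ otherwise. This proves Theorem 2.

### 5.3 Proof of Theorem 3

**Part (a).** Given $p_1,\dots,p_{t-1}$, the quantities $\bar{\mathbf g}_{t,i}$ and $V_{t,i}$ are fixed, and $p_t$ has distribution $\mathbf q_t$. Lipschitz continuity gives $F_{t,i}(\bar{\mathbf g}_{t,i})\le\ell_{t,i}+\sqrt{V_{t,i}}$ in every realization. Hence
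$$\mathbb E\sum_tF_{t,p_t}(\bar{\mathbf g}_{t,p_t})\le\mathbb E\sum_{t,i}q_{t,i}\ell_{t,i}+\mathbb E\sum_t\sqrt{V_{t,p_t}} .$$
By (6), $\sqrt{V_{t,p_t}}$ is at most $\eta$ times the time since kernel $p_t$ was last selected, or since the start. For each kernel, these waiting times sum to at most $T$. The last sum is thus at most $\eta PT$.

Apply Lemma 4 to the reported losses, with $o_{t,i}=\ell_{t-1,i}$ and $\Gamma=E=1$. Together with Lemma 3(iii), this gives
$$\frac{\mathbb E[\mathrm{regret}_T]}K\le\frac1{2\eta}+\eta\Big(P+\frac12\Big)T+\frac{\log P}\beta+\frac{3\beta T}8\le4\sqrt{PT}.$$

**Part (b).** Let $\mathcal L(u,y)=(u-y)^2/2$ for $|u-y|\le1$, continued linearly outside this range. All residuals of the local models below lie in $[0,1]$, so the methods only encounter the square loss, and Assumption 2 holds.

Each node repeats a single sample with label $1/2$. By Lemma 1, we can prescribe its features as follows.

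- For kernel 1, three quarters of the nodes have feature $\mathbf e_1$, and the rest have $-\mathbf e_1$.
- For every other kernel, called *bad*, half of the nodes have $\mathbf e_1$, and half have $-\mathbf e_1$.

Then
$$F_{t,1}(u\mathbf e_1)=\tfrac3{32}+\tfrac12(u-\tfrac14)^2,\qquad F_{t,i}(u\mathbf e_1)=\tfrac4{32}+\tfrac12u^2\quad(i\ge2).$$
A local step maps $u$ to $(1-\eta)u\pm\eta/2$. Whatever the selections, it follows that
$$\bar{\mathbf g}_{t,1}=\tfrac14\big(1-(1-\eta)^{t-1}\big)\mathbf e_1,\qquad\bar{\mathbf g}_{t,i}=\mathbf 0\quad(i\ge2).$$
The regret per node in round $t$ is $(1-\eta)^{2(t-1)}/32$ if $p_t=1$, and $1/32$ otherwise. Let $Q$ be the total number of bad selections. Since $(1-\eta)^{2(t-1)}\ge1/2$ for $t-1\le1/(4\eta)$,
$$\frac{\mathrm{regret}_T}K\ge\max\Big\{\frac Q{32},\ \frac1{64}\min\Big\{T,\frac1{4\eta}\Big\}\Big\}.\tag{11}$$
If $\eta T<32$, this is already $\Omega(T)$. We may therefore assume $\eta T\ge32$, which implies $T\ge128$.

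*eM-KOFL.* A bad kernel reports the loss $(1-\eta)^{2s}/8$ when $s$ steps have passed since its last averaging or the start. If it has been selected $n$ times, its cumulative reported loss is therefore at most $(n+1)/(8\eta)$.

Let $Q_0=\frac T8\min\{1,\eta(P-1)\}$. Suppose that $t>T/2$ and that at most $Q_0$ bad selections precede time $t$. Some bad kernel has then been selected at most $\eta T/8$ times. Its cumulative reported loss is at most
$$\frac T{64}+\frac1{8\eta}\le\frac{5T}{256}.$$
Kernel 1 reports at least $3/32$ whenever it is selected. Its cumulative reported loss up to time $t-2$ is thus at least
$$\frac3{32}\Big(t-2-\frac T8\Big)\ge\frac{6T}{256}.$$
Hence $q_{t,1}\le1/2$ for every $\beta\ge0$.

Summing over $t>T/2$ gives $\mathbb E[Q]\ge\frac T4\,\mathbb P(Q\le Q_0)$. Also, $\mathbb E[Q]\ge Q_0\,\mathbb P(Q>Q_0)$. One of the two probabilities is at least $1/2$, so $\mathbb E[Q]\ge Q_0/2$. Together with (11), this proves the bound for eM-KOFL.

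*pM-KOFL.* Consider a node whose feature for kernel 1 is $-\mathbf e_1$. At any time $s\ge1+1/\eta$ with $p_s=1$, the average has first coordinate at least $1/8$. The node then reports a loss of at least $25/128$ for kernel 1. Its loss for kernel 2 never exceeds $16/128$.

Suppose that $t>T/2$ and that at most $T/16$ bad selections precede time $t$. The number of such times $s\le t-2$ is at least
$$t-3-\frac T{32}-\frac T{16}\ge\frac{3t}4 .$$
The node's cumulative loss is therefore larger for kernel 1 than for kernel 2. It gives kernel 1 probability at most $1/2$. A quarter of the nodes are of this type, so $p_t$ is bad with conditional probability at least $1/8$.

As before, $\mathbb E[Q]\ge\frac T{16}\mathbb P(Q\le T/16)$ and $\mathbb E[Q]\ge\frac T{16}\mathbb P(Q>T/16)$. Thus $\mathbb E[Q]\ge T/32$, and (11) completes the proof of Theorem 3.

**Remark 4.** For Gaussian kernels, the lower bounds of Theorem 3(b) hold almost surely in every input dimension, if the data may depend on $(\eta,\beta)$. Indeed, the first coordinates of the frequencies are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, the features in Lemma 1 can then be approximated arbitrarily well. The expected regret of either method is a finite sum of continuous functions of the features, so the bounds persist with $c/2$ in place of $c$. This argument does not extend to Theorem 1, where the selection rule may be discontinuous.

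## 6 CONCLUSION

We determined the price of averaging only $J$ of $P$ locally trained kernel models per round. Under the stated assumptions, whenever $\Lambda$ exceeds $\sqrt{T\log P}$, the best worst-case regret of selective averaging is $\Theta(K\Lambda)$. For Lipschitz losses and $J=1$, suitably tuned eM-KOFL is optimal in this class, but its regret grows as $\sqrt P$. For smooth losses it is suboptimal, and a dispersion penalty with cyclic averaging reaches the optimal rate. The lower bounds rely on heterogeneous data and do not conflict with the experiments in [1].

Two questions remain open here. One is whether the factor $(\log P)^{1/3}$ is necessary when the server sees only losses and uploaded models. The other is how the rate changes when step sizes may adapt to the data.
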